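\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\FT}{F_{\rm TKFAC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Error Bound for the Trace-restricted Kronecker-Factored Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Natural gradient methods for deep neural networks rely on cheap substitutes for the Fisher information matrix (FIM). One of them is the Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) of Gao et al., whose main theoretical guarantee is an upper bound on its Frobenius error. We prove this bound from one identity and the triangle inequality. For a mini-batch of size $N$, the identity writes the error as a sum of $N-1$ Kronecker products, one for each sample except the one with the largest gradient. The original bound follows with the same hypotheses and the same constant, by way of a stronger estimate that does not involve the largest gradient norm.
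\end{abstract}

\section{Introduction}

Natural gradient descent \citep{amari} preconditions the gradient by the inverse of the Fisher information matrix (FIM). For a deep neural network this matrix is too large to store. Kronecker-factored Approximate Curvature (KFAC) \citep{kfac} therefore keeps one block per layer and replaces it by a Kronecker product, and it is natural to ask how much this replacement loses.

\citet{tkfac} introduced a variant, TKFAC, that preserves the trace of each block. Their first three theorems derive formulas for its factors. Their main theoretical result, the theorem in their Section 4.3, bounds its error on a mini-batch of size $N$ by $2(N-1)/N$ times the largest product of the gradient norms of two different samples.

The original proof brings the error to a common denominator and regroups the numerator into $N(N-1)/2$ terms, one per pair of samples. After the triangle inequality, a lemma on ratios of sums reduces the problem to the worst pair. That pair is treated by the arithmetic--geometric mean inequality, a second triangle inequality and a comparison of the Frobenius and nuclear norms.

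In this paper, we show that pairs are not needed. A maximum over pairs merely selects the two largest gradients, so it suffices to bound the error in terms of the second largest. The error is a weighted covariance, and a covariance does not change when one argument is shifted by a constant. A suitable shift removes the term of the largest gradient, and the crudest estimate of the other terms finishes the proof.

The paper makes two contributions:
\begin{enumerate}
  \item The error bound of TKFAC is proved in full by a single cancellation. There is no expansion over pairs, no ratio to estimate and no auxiliary lemma.
  \item The same argument gives an intermediate bound that is independent of the largest gradient norm. An example shows that its constant is optimal for every $N$.
\end{enumerate}

Section \ref{sec-2} discusses earlier work, and Section \ref{sec-3} fixes the notation. Section \ref{sec-4} contains the proof and compares it with the known arguments. Section \ref{sec-5} concludes.

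\section{Related work}\label{sec-2}

TKFAC combines the block structure of KFAC with the quadratic form estimator of \citet{linton}, which recovers Kronecker factors from partial traces. The view of a Kronecker factorization error as a covariance is well established. For KFAC it goes back to \citet{kfac}, and \citet{lugherini} develop it for layers with shared weights. \citet{puiu} writes the error caused by exponential averaging of Kronecker factors as a single sum with one factor centered, which is also the form we start from.

Weighted covariances are the subject of the classical Chebyshev and Gr\"uss inequalities. There the expansion over pairs is called Korkine's identity, and the invariance under a shift is called Sonin's identity \citep{mpf}; see \citet{dragomir} for Gr\"uss inequalities in normed spaces. Our cancellation is Sonin's identity for the Kronecker product. What we add is its application to TKFAC, with the shift placed at the sample of largest weight.

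In quantum information, \citet{zhang} bounded the distance from a separable state to the product of its marginals, using the expansion over pairs and the Cauchy--Schwarz inequality. Their result predates TKFAC, but the error bound can be deduced from it, as we explain in Section \ref{sec-comp}. We do not use it. Apart from the original proof, we know of no published proof of the TKFAC bound itself.

\section{Background and Notation}\label{sec-3}

\subsection{The FIM of a layer}

Fix a fully-connected layer and a mini-batch of $N\geq2$ samples. For sample $i$, let $a^{(i)}$ be the input of the layer and $g^{(i)}$ the derivative of the loss with respect to its pre-activation. Put
\[
\Lambda^{(i)}=a^{(i)}a^{(i)\top},\qquad
\Gamma^{(i)}=g^{(i)}g^{(i)\top},\qquad
w_i=\tr(\Lambda^{(i)})\tr(\Gamma^{(i)}).
\]
The weight $w_i\geq 0$ is the squared norm of the sample gradient $a^{(i)}\otimes g^{(i)}$. With $\E$ denoting the average over the mini-batch, the FIM of the layer is $F=\E[\Lambda\otimes\Gamma]$. We use that $\otimes$ is bilinear and that the Frobenius norm satisfies $\|X\otimes Y\|_F=\|X\|_F\|Y\|_F$.

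\subsection{The trace-restricted approximation}

TKFAC replaces $F$ by $\FT=\delta\,\Phi\otimes\Psi$, where
\begin{equation}\label{def}
\delta=\E[\tr(\Lambda)\tr(\Gamma)],\qquad
\Phi=\frac{\E[\tr(\Gamma)\Lambda]}{\delta},\qquad
\Psi=\frac{\E[\tr(\Lambda)\Gamma]}{\delta}.
\end{equation}
The definition requires $\delta>0$, which excludes only the case $F=0$.

For completeness, we recall the origin of these formulas \citep{linton,tkfac}. Suppose that $F=cX\otimes Y$ holds exactly. Taking the trace, taking the trace of each block, and adding the diagonal blocks give, respectively,
\[
c\tr(X)\tr(Y)=\delta,\qquad c\tr(Y)X=\delta\Phi,\qquad c\tr(X)Y=\delta\Psi .
\]
Hence $c=\delta/(\tr(X)\tr(Y))$, $X=\tr(X)\Phi$ and $Y=\tr(Y)\Psi$. No exact factorization is assumed below.

\section{Our Proof}\label{sec-4}

\subsection{Analysis of the approximation error}

The inequality between the first and last members of (\ref{main}) is the theorem of \citet{tkfac}.

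\begin{theorem}\label{thm}
Number the samples so that $w_1\geq w_2\geq\cdots\geq w_N$. Then
\begin{equation}\label{main}
\begin{aligned}
\|F-\FT\|_F&\leq\frac{2}{N}\sum_{i=2}^N w_i\\
&\leq\frac{2(N-1)}{N}\max_{i<j}
\sqrt{\tr(\Lambda^{(i)})\tr(\Lambda^{(j)})\tr(\Gamma^{(i)})\tr(\Gamma^{(j)})}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Write $\Lambda^{(i)}=\tr(\Lambda^{(i)})A_i$ and $\Gamma^{(i)}=\tr(\Gamma^{(i)})B_i$, where each of $A_i$ and $B_i$ has the form $uu^\top$ for a unit vector $u$ (arbitrary if the trace is zero). The definitions become
\[
NF=\sum_{i=1}^N w_iA_i\otimes B_i,\qquad
N\FT=\sum_{i=1}^N w_iA_i\otimes\Psi,\qquad
\Psi=\frac{\sum_i w_iB_i}{\sum_i w_i}.
\]
Since $\sum_i w_i(B_i-\Psi)=0$, we may subtract $A_1$ from every $A_i$ in the difference:
\begin{equation}\label{key}
N(F-\FT)=\sum_{i=1}^N w_iA_i\otimes(B_i-\Psi)
=\sum_{i=2}^N w_i(A_i-A_1)\otimes(B_i-\Psi).
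\end{equation}
Unit vectors satisfy $\|uu^\top-vv^\top\|_F^2=2-2(u^\top v)^2\leq2$. Thus $\|A_i-A_1\|_F\leq\sqrt2$, and also $\|B_i-\Psi\|_F\leq\sqrt2$ because $\Psi$ is a convex combination of the $B_j$. The triangle inequality in (\ref{key}) now gives the first inequality in (\ref{main}). The second holds because $w_i\leq\sqrt{w_1w_i}$ for each $i\geq2$.
\end{proof}

Rank one is used only for the distance $\sqrt2$. Any two positive semidefinite matrices of trace one satisfy $\|X-Y\|_F^2=\tr(X^2)+\tr(Y^2)-2\tr(XY)\leq2$. So the proof also covers arbitrary positive semidefinite $\Lambda^{(i)}$ and $\Gamma^{(i)}$, such as those obtained by averaging $gg^\top$ exactly over the predicted labels.

\subsection{Comparisons}\label{sec-comp}

The proof above is complete, and this subsection only places it in context.

\medskip
\noindent{\bf The two bounds in (\ref{main}):} Let $e_1,e_2$ be the standard basis of $\mathbb{R}^2$ and let $t\geq1$. Take $a^{(1)}=\sqrt t\,e_1$, $g^{(1)}=e_1$, and $a^{(i)}=g^{(i)}=e_2$ for $i\geq2$. Then $w_1=t$ and the other weights equal $1$. With $D=e_2e_2^\top-e_1e_1^\top$, we have $A_i-A_1=D$ and $B_i-\Psi=tD/(t+N-1)$ for $i\geq2$. By (\ref{key}),
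\[
\|F-\FT\|_F=\frac{2(N-1)}{N}\cdot\frac{t}{t+N-1}.
\]
As $t\to\infty$, the error tends to the intermediate bound $2(N-1)/N$, so the constant in that bound cannot be lowered. The original bound equals $2(N-1)\sqrt t/N$ and tends to infinity.

\medskip
\noindent{\bf The route through separable states:} The matrix $F/\delta$ is a separable state with marginals $\Phi$ and $\Psi$. Let $\mathcal R$ be the rearrangement of entries that sends $X\otimes Y$ to ${\rm vec}(X){\rm vec}(Y)^\top$, and let $\|\cdot\|_*$ be the nuclear norm. For this state, Theorem 1 of \citet{zhang} reads
\[
\|\mathcal R(F/\delta-\Phi\otimes\Psi)\|_*\leq\sqrt{(1-\tr(\Phi^2))(1-\tr(\Psi^2))}.
\]
The left side is at least $\|F-\FT\|_F/\delta$. With $p=w_1/\sum_iw_i$, both $\tr(\Phi^2)$ and $\tr(\Psi^2)$ are at least $p^2$, so the right side is at most $1-p^2\leq2(1-p)$. This recovers (\ref{main}), and it is finer when $\tr(\Phi^2)$ and $\tr(\Psi^2)$ are retained. Written out in full, however, this route needs the expansion over pairs, the Cauchy--Schwarz inequality and the lower bounds on the two traces. Identity (\ref{key}) replaces all three.

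\section{Conclusion and future work}\label{sec-5}

We proved the error bound of TKFAC by shifting one argument of a weighted covariance so that its heaviest term vanishes. The proof also explains why a single large gradient cannot make the absolute error large: that sample pulls the factors toward its own directions.

Like the original theorem, our result concerns a block that is an average of Kronecker products of positive semidefinite matrices. The exact block of a convolutional layer has further terms that couple different spatial locations, and these can be large \citep{lugherini}. Bounding their effect on TKFAC needs a separate argument.

\end{document}
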